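# On the Universal Near-Optimality of Link Scheduling in Wireless Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ nodes in a disc of radius $R$ train a model over a shared wireless channel with path loss, a line-of-sight component of wavenumber $\kappa$, and Gaussian fading that is unknown in advance and changes every $T$ slots. We show that every protocol on this channel, including over-the-air computation, interference alignment and distributed MIMO, can be reproduced exactly by scheduled point-to-point links that treat interference as noise. For any placement in which all nodes are within range of each other, the slowdown is $\tilde{\mathcal O}(T+\kappa R)$, and both terms are necessary. For random placements and many parallel executions, short links suffice and the slowdown is $\tilde{\mathcal O}(\sqrt T+\kappa R/\sqrt n)$. When these slowdowns are polylogarithmic, we determine the optimal latency of every linear task up to logarithmic factors. In particular, mixing gradients among nodes within distance $Rn^{-\beta}$ takes $\tilde\Theta(n^{1/2-\beta})$ slots per bit.

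## I. Introduction

In decentralized learning, each device keeps its data and repeatedly replaces its gradient or model by a weighted average of those of its neighbors. When the devices share a wireless medium, this mixing step can dominate the training time. In [1], its latency is studied for $n$ nodes placed at random in a disc of radius $R$, where neighbors are nodes within distance $Rn^{-\beta}$. Links are scheduled so that interference can be treated as noise (TIN), which achieves a latency of order $n^{2-3\beta}$ per gradient bit, up to a logarithmic factor. The choice of TIN rests on [2], which gives conditions for its approximate optimality on a fixed set of links carrying independent messages.

A learning network, however, is tied neither to fixed links nor to messages. Its nodes may add gradients in the air [3], [4], align interference [5], or form virtual antenna arrays [6], and the reported gains grow polynomially with $n$. They may also feed analog channel outputs directly into the learning algorithm. This raises a basic question: how much faster than link scheduling can *any* use of the channel be?

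The known answers concern rates for particular kinds of traffic. In [7], multihop is shown to carry roughly $\sqrt n$ bits per slot between random pairs, while in [6], an almost linear rate is achieved when independent fading phases are known for free. This gain disappears in extended networks with phase-free path loss [8], and it is limited by the size of the network in wavelengths [9], [10]. In [11], [12], the benefits of multiple antennas and of cooperation are shown to be limited by the coherence time. In [13], the balanced unicast and multicast capacity regions of a random network are approximated by those of a wired tree. In [14], noisy channels are bounded above and below by networks of bit pipes, although the two bounds need not be close. On the learning side, optimal training times are known for wired graphs with limited bandwidth [15].

In this paper, we show that scheduled links can simulate the wireless channel itself, slot by slot and with exactly the right distribution. The comparison therefore covers every task and every interactive protocol, at finite latency as well as in the Shannon limit. We know of no earlier result of this generality. As applications, we derive a cut formula for the latency of all linear tasks and the optimal latency exponent of the mixing step in the setting of [1].

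Our scheme has the structure of the fast multipole method [16], [17], which was used to design network topologies in [18]. A fading matrix does not have the low-rank blocks that this method needs. We instead expand the path loss into *positive* separable terms, which turns the fading into a sum of rescaled i.i.d. Gaussian matrices. We sample these only along the directions that the protocol probes, using the conditioning idea behind [19]. The layered quantizer of [20], [21] then removes all numerical error. The cut formula combines the simulation with Räcke's trees [22] and a recursion for matrices on trees, as in [23].

## II. System Model

Consider $n\ge2$ nodes at distinct known points $z_i$ of a disc of radius $R$ centered at the origin. Let $D_{ij}=|z_i-z_j|$, and let $D_{\min}$ be the smallest of these distances. Each node has an input, such as a dataset, and must produce an output, such as a trained model. Local computation is free, and the nodes share an unlimited random seed that is independent of the inputs.

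### A. Wireless Communication Model

The mean signal-to-noise ratio between nodes $i$ and $j$ is $G_{ij}=\gamma D_{ij}^{-\alpha}$, where $\alpha\ge2$. Its largest value is $G_{\max}$. In slot $t$, node $j$ receives

$$Y_j(t)=\sum_{i\ne j}H_{ji}(t)X_i(t)+Z_j(t), \tag{1}$$

where the noise is i.i.d. $\mathcal{CN}(0,1)$ and

$$H_{ji}=\sqrt{G_{ij}}\left(a_0e^{\mathrm i\kappa D_{ij}}+a_1F_{\{i,j\}}+a_2F_{(i,j)}\right).$$

Here $\kappa\ge0$ is the wavenumber, and $a_0,a_1,a_2\ge0$ satisfy $a_0^2+a_1^2+a_2^2=1$. The reciprocal terms $F_{\{i,j\}}$ and the non-reciprocal terms $F_{(i,j)}$ are i.i.d. $\mathcal{CN}(0,1)$, and are redrawn after each block of $T$ slots. Nodes learn about them only through received signals. This includes Rayleigh and Rician fading. Pure path loss, as in [1], corresponds to $a_0=1$, $\kappa=0$, $T=1$.

Throughout, $c$, $C$ and all implied constants depend only on $\alpha$. The notation $\tilde{\mathcal O}$, $\tilde\Theta$ hides powers of

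$$\Lambda=\log_2\Big(nT(1+\kappa R)(1+G_{\max})\tfrac{2R}{D_{\min}}\Big).$$

### B. General and Scheduled Protocols

In a *general protocol* of duration $\tau$, the symbol $X_i(t)$ is any measurable function of the input of node $i$, the seed, and $Y_i(1),\dots,Y_i(t-1)$. Full duplex is allowed. We require only that $\sum_t\mathbb E|X_i(t)|^2\le\tau$ for every node and all inputs. Each output is a function of what its node has seen.

In a *scheduled protocol*, each slot activates a set of node-disjoint links. Every active link $(i,j)$ must satisfy

$$G_{ij}\ \ge\ 1+\sum_{\text{active transmitters }k\ne i}G_{kj}, \tag{2}$$

and it delivers one bit. This is the link model of [1], with the rate $\log_2(1+\mathsf{SINR})$ rounded down to one. The duration may be random, but every node must always know which links are active and when the protocol ends.

One protocol *simulates* another if, for every choice of inputs, their outputs have the same joint distribution.

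### C. Linear Tasks

Let $W$ be a matrix over a finite field $\mathbb F$, with each row and each column assigned to a node. The owner of column $i$ holds $\mathbf x_i\in\mathbb F^d$, and the owner of row $j$ needs $\sum_iW_{ji}\mathbf x_i$. This covers unicast, multicast, all-reduce and the mixing step. Fixed-point arithmetic embeds in a large prime field.

Put $b=d\log_2|\mathbb F|$. The normalized latency $\delta_{\mathsf{opt}}$ is $1/b$ times the least duration of a general protocol that succeeds with probability at least $3/4$ on uniform inputs. We define $\delta_{\mathsf{TIN}}$ in the same way for scheduled protocols that have fixed duration and always succeed. For $J\subset[n]$, the submatrix $W[J^c,J]$ has the rows owned by $J^c$ and the columns owned by $J$.

## III. Forming the Cell and Mesh Graphs

At level $\ell\ge0$, divide $[-2R,2R)^2$ into half-open squares of side $s_\ell=4R2^{-\ell}$. All our schedules come from the following standard spatial reuse argument.

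**Lemma 1.** *Consider links of length at most $6s_\ell$ and gain at least $2$, of which at most $\Delta$ start in any level-$\ell$ square. One bit can be sent on all of them in $\mathcal O(\Delta(\ell+1))$ slots.*

*Proof.* Color the squares by their coordinates modulo $\mu=48\lceil\sqrt{\ell+1}\rceil$. In each slot, activate at most one link from every square of one color. These links are node-disjoint. The $h$-th ring around an active square contains at most $8h$ interferers, each at distance at least $(h\mu-7)s_\ell\ge h\mu s_\ell/2$ from the receiver. The ratio of interference to signal is thus at most $\sum_{h\le2^\ell}8h\,(12/(h\mu))^2\le\frac12$. The noise is also at most half the signal, so (2) holds. The schedule takes $\Delta\mu^2$ slots. ∎

**Remark 1.** These links can be realized on (1) without channel knowledge. Send a random phase for a one, and nothing for a zero. Then $\mathbb E|Y_j|^2-1$ is at least $G_{ij}$ or at most $G_{ij}/2$, respectively, and $\mathbb E|Y_j|^4=\mathcal O(G_{ij}^2)$. Interleaving $\mathcal O(\log(1/\varepsilon))$ repetitions over different fading blocks gives bit error probability $\varepsilon$.

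### A. The Cell Graph

A *cell* is a square that contains a node. We use the same letter for a cell and for its set of nodes. Two cells of the same level *touch* if their closures meet, so each cell touches itself. They are *partners* if they do not touch but their parents do. A cell has at most $27$ partners. Two level-$\ell$ partners fit in a square of side $4s_\ell$, and all distances between them lie in $[s_\ell,6s_\ell]$.

We stop at the first level $L$ with $3s_L<D_{\min}$, so $L=\mathcal O(\Lambda)$. At this level, cells are single nodes and distinct cells do not touch. Hence any two nodes lie in partner cells at exactly one level. Let $\mathsf{far}(A)$ be the set of nodes whose cells, at the level of $A$, do not touch $A$. Then

$$\mathsf{far}(A)=\mathsf{far}(\text{parent of }A)\ \sqcup\bigsqcup_{B\text{ partner of }A}B. \tag{3}$$

The graph $\mathcal G_{\mathsf{cell}}$ joins each level-$\ell$ cell to its parent and to its partners by *level-$\ell$ edges*. Each cell is *hosted* by its node of lowest index, and an edge is a link between the two hosts when they differ. Let $\mathsf{cap}(J)$ be the number of edges with exactly one end hosted in $J$.

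We call the network *dense* if $\gamma(2R)^{-\alpha}\ge2$, as is the case in the numerical example of [1]. Lemma 1 with $\Delta=32$ then sends one bit each way on all edges of a given level in $\mathcal O(\Lambda)$ slots.

### B. The Mesh Graph

In a *random network*, the nodes are independent and uniform in the disc. Let $m=2^{\ell_0}$ be the largest power of two not exceeding $\sqrt{n/\ln n}$, and put $s_*=s_{\ell_0}$. With probability tending to one (w.h.p.), every point of the disc is within $s_*$ of a node, and each level-$\ell_0$ square contains $\mathcal O(\log n)$ nodes. Both facts follow from Chernoff and union bounds.

The graph $\mathcal G_{\mathsf{mesh}}$ is the $m\times m$ grid of all level-$\ell_0$ squares, with each node attached to its own square. To realize it, let $\phi$ be the identity on the disc and the inversion $z\mapsto R^2z/|z|^2$ outside it. A square with center $z$ is operated by a node within $s_*$ of $\phi(z)$. On $[-2R,2R]^2$, the map $\phi$ is $1$-Lipschitz, and it is bi-Lipschitz on each of its two pieces. All links therefore have length at most $3s_*$, and $\mathcal O(\log n)$ of them start in any square.

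We call the random network *locally connected* if $\gamma(3s_*)^{-\alpha}\ge2$. By Lemma 1, a *mesh round*, which sends one bit each way on every edge of $\mathcal G_{\mathsf{mesh}}$, then takes $\mathcal O(\log^2n)$ slots.

## IV. Main Results

Our main results bound the advantage of arbitrary protocols over link scheduling, first in latency and then in throughput.

**Theorem 1.** *In a dense network with any placement, every general protocol of duration $\tau$ is simulated by a scheduled protocol on $\mathcal G_{\mathsf{cell}}$ whose expected duration, on every input, is*

$$\mathcal O\big(\tau\,(T+\kappa R)\,\Lambda^8\big).$$

**Theorem 2.** *In a locally connected random network, the following holds w.h.p. For every general protocol of duration $\tau$ and every $N\ge\sqrt n$, $N$ independent executions with arbitrary inputs are simulated by a scheduled protocol on $\mathcal G_{\mathsf{mesh}}$ of expected duration*

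$$\mathcal O\Big(N\tau\Big(\sqrt T+\frac{\kappa R}{\sqrt n}\Big)\Lambda^{10}\Big).$$

**Remark 2.** Neither slowdown depends on $\tau$. The protocol may be one slot, a code of unbounded block length, or an entire training run, in which case the simulation yields the same distribution of trained models. In particular, a lower bound for all randomized protocols on the wired graph $\mathcal G_{\mathsf{cell}}$ becomes an information-theoretic lower bound for the wireless network.

**Remark 3.** In a random network, $\Lambda=\mathcal O(\log n)$ w.h.p. whenever $T$, $\kappa R$ and $\gamma R^{-\alpha}$ are at most polynomial in $n$. Theorem 1 gives a polylogarithmic slowdown when the area and the channel are fixed, as in [1]. Theorem 2 also does so when the density, wavelength and coherence time are fixed and the area grows, with $\gamma$ of order $(\log n)^{\alpha/2}$.

Both terms in Theorem 1 are necessary. This follows by taking $(T,\kappa R)=(n,0)$ or $(1,n)$, with constant $\gamma R^{-\alpha}$, in the next result, which is proved in Appendix C.

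**Proposition 1.** *Let $n$ be even and large, and let $\gamma(2R)^{-\alpha}\ge2$. Suppose that either $a_0=0$ and $T\ge n$, or $a_0=1$ and $\kappa R\ge n$. There are a placement with $R/D_{\min}=\mathcal O(n^2)$ and a general protocol, of some duration $\tau$, such that every scheduled simulation has expected duration $\Omega(n\tau)$ on some input.*

We next determine the latency of linear tasks. Define

$$\rho(W)=\max_{\emptyset\ne J\subsetneq[n]}\frac{\operatorname{rank}W[J^c,J]}{\mathsf{cap}(J)}.$$

**Theorem 3.** *In a dense network with any placement, for every $W$ and all sufficiently large $d$,*

$$\delta_{\mathsf{TIN}}\le C\Lambda^3\rho(W),\qquad \delta_{\mathsf{opt}}\ge\frac{c\,\rho(W)}{(T+\kappa R)\Lambda^8}.$$

**Theorem 4.** *Fix $\beta\in(0,\frac12)$. In a locally connected random network, the following holds w.h.p. Let $W$ have one row and one column per node, and for $i\ne j$ let $W_{ji}\ne0$ exactly when $D_{ij}\le Rn^{-\beta}$. Then, for every $d\ge1$,*

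$$\delta_{\mathsf{TIN}}\le Cn^{\frac12-\beta}\log^3n,\qquad \delta_{\mathsf{opt}}\ge\frac{c\,n^{\frac12-\beta}}{(\sqrt T+\kappa R/\sqrt n)\,\Lambda^{11}}.$$

In both regimes of Remark 3, the optimal exponent of the mixing step is thus $\frac12-\beta$, compared with the exponent $2-3\beta$ achieved in [1]. The optimal latency is about the square root of the number of neighbors, so an optimal scheme cannot deliver the gradients individually.

These are scaling results, and we have not optimized the powers of $\Lambda$. The simulation also needs the assumption that fading is learned over the channel. If independent fading coefficients are revealed for free, cooperation gains a polynomial factor even for $T=1$ [6].

## V. Achievable Scheme

In this section, we prove Theorems 1 and 2. We first expand the channel, then compute its outputs approximately, and finally make the computation exact.

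### A. Expanding the Channel

Let $K_{ji}=\sqrt{G_{ij}}\,e^{\mathrm i\kappa D_{ij}}$ be the symmetric line-of-sight matrix. The following bound is in the spirit of [9], [17], and is proved in Appendix A.

**Lemma 2.** *For every level-$\ell$ cell $A$ and integer $p\ge\Lambda$, the matrix $K[\mathsf{far}(A),A]$ is entrywise within $2^{-p}$ of a matrix of rank $\mathcal O(p^4(1+\kappa s_\ell))$.*

For the fading, we expand the variances.

**Lemma 3.** *For partners $A,B$, there are numbers $\sigma_\nu\ge0$ and functions $u_\nu:A\to[0,1]$, $v_\nu:B\to[0,1]$, indexed by $\nu\in\mathbb Z_{\ge0}^4$, such that for all $i\in A$, $j\in B$,*

$$G_{ij}=\sum_\nu\sigma_\nu^2\,u_\nu(i)^2v_\nu(j)^2,\qquad \sigma_\nu\le C\sqrt{G_{\max}}\,(0.995)^{|\nu|},$$

*where $|\nu|$ is the sum of the entries of $\nu$.*

*Proof.* Let $s$ be the side of the cells. Rescale a square of side $4s$ that contains them to $[0,1]^2$, and let $x,y$ be the images of $z_i,z_j$. Put $Q=1-D_{ij}^2/(8s)^2\le\frac{63}{64}$. Then

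$$4Q=(2-|x|^2)+(2-|y|^2)+2x_1y_1+2x_2y_2,$$

$$G_{ij}=\gamma(8s)^{-\alpha}\sum_{k\ge0}\binom{\alpha/2+k-1}{k}Q^k .$$

Each of the four terms of $4Q$ is a nonnegative function of $x$ times a nonnegative function of $y$. The multinomial theorem splits $Q^k$ into such products, indexed by $|\nu|=k$, each of which is at most $(63/64)^k$. The binomial coefficient is positive and grows polynomially in $k$, and $\gamma(8s)^{-\alpha}\le G_{\max}$. Dividing each nonzero factor by its maximum over the nodes of its cell gives the claim, since $63/64<0.995^2$. ∎

We now rewrite (1). Fix a fading block and number its slots $t=1,\dots,T$. For every pair $\{A,B\}$ of partners, every $\nu$, and each of the three weight pairs $(a,a')=(a_1,a_1),(a_2,0),(0,a_2)$, take an independent matrix $M$ with i.i.d. $\mathcal{CN}(0,1)$ entries. We call it a *component*. Its rows are indexed by $B$ and $T$ padding indices, and its columns by $A$ and $T$ padding indices. With $e_t$ the $t$-th unit vector of $\mathbb C^T$, put

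$$x_t=\big((u_\nu(i)X_i(t))_{i\in A},\ \epsilon e_t\big),\qquad y_t=\big((v_\nu(j)\overline{X_j(t)})_{j\in B},\ \epsilon e_t\big).$$

The component contributes

$$a\,\sigma_\nu v_\nu(j)\,(Mx_t)_j\ \text{ to }j\in B,\qquad a'\sigma_\nu u_\nu(i)\,\overline{(M^*y_t)_i}\ \text{ to }i\in A. \tag{4}$$

Let $S_j(t)$ be $a_0\sum_{i\ne j}K_{ji}X_i(t)$ plus all contributions to $j$.

By Lemma 3, the coefficients of $X_i(t)$ in $S_j(t)$ have exactly the joint distribution of the $H_{ji}$, including reciprocity. Each padding entry of $M$ enters (4) for at most one node in one slot. The padding therefore adds Gaussian noise that is independent over nodes and slots, and independent of the coefficients. Its variance is $\mathcal O(\epsilon^2LG_{\max})$. We choose $\epsilon=2^{-C\Lambda}$ so that this is at most $\frac12$, and write the variance at node $j$ as $1-2\varsigma_j^2$, with $\varsigma_j\ge\frac12$. The channel (1) is then equivalent to

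$$Y_j(t)=S_j(t)+Z_j'(t),\qquad Z_j'(t)\sim\mathcal{CN}(0,2\varsigma_j^2)\text{ independent}. \tag{5}$$

The padding also keeps the vectors $x_t$, and the vectors $y_t$, linearly independent. For each component, let $q_1,q_2,\dots$ and $r_1,r_2,\dots$ be their respective Gram–Schmidt orthonormalizations. Put $P_t=\sum_{k\le t}q_kq_k^*$ and $\Pi_t=\sum_{k\le t}r_kr_k^*$. Let $g_k,h_k$ be independent standard complex Gaussian vectors, drawn from the seed, and define

$$M_t=\sum_{k\le t}\Big[(I-\Pi_{k-1})g_kq_k^*+r_kh_k^*(I-P_k)\Big]. \tag{6}$$

**Lemma 4.** *For any general protocol, replacing every component $M$ by $M_t$ in slot $t$ preserves the joint distribution of the protocol's randomness and all transmitted and received symbols.*

*Proof.* In the original process, put $E_t=(I-\Pi_t)M(I-P_t)$. Since $E_tx_t=0$ and $E_t^*y_t=0$, slot $t$ depends on $M$ only through $M-E_t$. Let the history at time $t$ consist of the inputs, the protocol's randomness, all earlier blocks, the noise $Z'$ so far, and the matrices $M-E_k$, $k\le t$, of all components.

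We claim that, given this history, the matrices $E_t$ of different components are independent, and each is distributed as $(I-\Pi_t)M'(I-P_t)$ for a fresh standard Gaussian $M'$. This holds for $t=0$. The history at time $t-1$ determines $q_t$ and $r_t$, and

$$E_{t-1}=E_{t-1}q_tq_t^*+r_tr_t^*E_{t-1}(I-P_t)+E_t .$$

The three terms are projections of $E_{t-1}$ onto subspaces that are mutually orthogonal in the Frobenius inner product. They are therefore conditionally independent, which proves the claim at time $t$. Moreover, the first two terms, whose sum is the increment of $M-E_t$, have the conditional distribution of the two terms with $k=t$ in (6). ∎

### B. Computing the Received Signals

Call slot $t$ of a block *$p$-tame* if $|X_i(k)|\le2^p$ for all $i$ and $k\le t$, and all coordinates of the vectors $g_k,h_k$, $k\le T$, of each component have modulus at most $2^p(1+|\nu|)$.

**Lemma 5.** *Fix a component and $p\ge\Lambda$, and put $\Gamma=2^p(1+|\nu|)$. A node's coordinate of $M_tx_t$ or $M_t^*y_t$ is a function $\Psi$ of that node's coordinates of the vectors $x_k,h_k$ or $y_k,g_k$, and of the inner products*

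$$x_k^*x_l,\quad x_k^*h_l,\quad y_k^*y_l,\quad y_k^*g_l\qquad(k,l\le t). \tag{7}$$

*In a $p$-tame slot, $|\Psi|\le\Gamma^C$. Changing the arguments by at most $\eta\le\Gamma^{-C}$, while keeping both Gram matrices Hermitian, changes $\Psi$ by at most $\Gamma^C\eta$.*

*Proof.* The Gram matrix $\Sigma=(x_k^*x_l)$ satisfies $\Sigma\succeq\epsilon^2I$. If $\Sigma=U^*U$ is its Cholesky factorization, then $[q_1\cdots q_t]=[x_1\cdots x_t]U^{-1}$. The same holds for the $r_k$. Substituting into (6) shows that $\Psi$ is a sum of $\mathcal O(T^C)$ signed monomials of bounded degree in the stated arguments, the entries of the two inverse Cholesky factors, and their conjugates. All these numbers are at most $\Gamma^{\mathcal O(1)}$ in modulus, because $n$, $T$ and $1/\epsilon$ are.

It remains to bound the derivative of $U^{-1}$ on the convex set $\Sigma\succeq\epsilon^2I/2$, which contains the perturbed matrices. The matrix $\Xi=(dU)U^{-1}$ is upper triangular with real diagonal, and $\Xi+\Xi^*=(U^{-1})^*(d\Sigma)U^{-1}$. Hence $\|\Xi\|_F\le\|\Sigma^{-1}\|\,\|d\Sigma\|_F$. Since $d(U^{-1})=-U^{-1}\Xi$, the derivative has norm at most $(2/\epsilon^2)^{3/2}$. ∎

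A *sweep* consists of $3L$ steps on $\mathcal G_{\mathsf{cell}}$, each using the edges of one level. Messages first go up the tree, then between partners, and then down the tree.

**Lemma 6.** *For each integer $p\ge\Lambda$ there is a sweep, called the $p$-sweep, with the following properties.*

1. *Messages on level-$\ell$ edges have a fixed length of $\mathcal O(p^6(T+\kappa s_\ell))$ bits.*
2. *The symbols $X_i$ are used only after rounding to $\mathcal O(p)$ bits. What a cell sends to its parent and partners depends only on the seed and on the rounded symbols of its own nodes.*
3. *If slot $t$ is $p$-tame and $p$-sweeps are run for slots $1,\dots,t$ of the block, each node $j$ obtains an $\mathcal O(p)$-bit number $\hat S_j$ with $|\hat S_j-S_j(t)|\le2^{-p}$.*

*Proof.* We assume tameness. Otherwise, values that overflow are replaced by zero.

*Line of sight.* Define $\mathsf{out}(A)=K[\mathsf{far}(A),A]X_A$ and $\mathsf{in}(A)=K[A,\mathsf{far}(A)]X_{\mathsf{far}(A)}$. By (3),

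$$\mathsf{out}(A)=\sum_{A'\text{ child of }A}\mathsf{out}(A')\big|_{\mathsf{far}(A)},\qquad \mathsf{in}(A)=\mathsf{in}(\text{parent})\big|_A+\sum_{B\text{ partner of }A}\mathsf{out}(B)\big|_A .$$

Cell $A$ sends $\mathsf{out}(A)$ to its parent and partners, and receives $\mathsf{in}(\text{parent})|_A$ from its parent. At level $L$, $\mathsf{in}(\{j\})=\sum_{i\ne j}K_{ji}X_i$ is the required sum.

Each of these messages is the image, under $K[\mathsf{far}(A),A]$ or its transpose, of a vector with entries at most $2^p$ in modulus. Let $\eta=2^{-C_1p}$. By Lemma 2, applied with a large multiple of $p$, all such images are within $\eta/2$ in sup norm of a ball of radius $2^{\mathcal O(p)}$ in a subspace of dimension $\mathcal O(p^4(1+\kappa s_\ell))$. The volume bound gives an $\eta$-net whose points are described by $\mathcal O(p^5(1+\kappa s_\ell))$ bits.

Each cell sends the net point nearest to the vector it has computed. Rounding the symbols causes an initial error of at most $\eta$. If the incoming messages have error at most $\eta'$, a sum of at most $28$ of them has error at most $28\eta'$, and the outgoing message has error at most $56\eta'+\eta$. The final error is thus $2^{\mathcal O(L)}\eta$, which is at most $2^{-p-2}$ for large $C_1$.

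*Fading.* By Lemmas 3 and 5, the components with $|\nu|>C_2p$ contribute at most

$$CL\sqrt{G_{\max}}\sum_{k>C_2p}(1+k)^3(0.995)^k\big(2^p(1+k)\big)^C\le2^{-p-2}$$

to any node, provided that $C_2$ is large. We drop them. Each partner pair retains $\mathcal O(p^4)$ components, and these have $\Gamma=2^{\mathcal O(p)}$.

In slot $t$, only the $\mathcal O(T)$ products in (7) with $\max(k,l)=t$ are new. Each is a sum of one term per node of $A$, or of $B$, plus a padding term known from the seed. Nodes round their terms to $\mathcal O(p)$ bits. The terms are added exactly on the way up to $A$ and $B$, and the totals are exchanged and passed down to all nodes of $A\cup B$, which store them. By Lemma 5, this precision determines the retained contributions with total error at most $2^{-p-2}$.

An edge serves $\mathcal O(L)$ partner pairs, so it carries $\mathcal O(L\cdot p^4\cdot T\cdot p)=\mathcal O(p^6T)$ bits. A final rounding of $\hat S_j$ adds an error of at most $2^{-p-2}$. ∎

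### C. Removing the Error

Even a tiny error per slot would accumulate over a long protocol. We avoid this by generating the noise in (5) with a random step function. The construction is that of [20], [21], and we include the short proof.

**Lemma 7.** *Let $\varsigma\ge\frac12$. Let $\zeta$ be a standard Gaussian vector in $\mathbb R^3$, let $w=2\varsigma|\zeta|$, and let $V$ be independent and uniform on $[0,1)$. Put $\mathsf Q(x)=w(\lfloor x/w+V\rfloor+\frac12-V)$. For each real $x$, we have $\mathsf Q(x)-x\sim\mathcal N(0,\varsigma^2)$, and $\mathsf Q$ has a jump in $[x-\eta,x+\eta]$ with probability at most $2\eta$.*

*Proof.* Given $w$, the difference $\mathsf Q(x)-x$ is uniform on $(-w/2,w/2]$. This is the conditional distribution of $\varsigma\zeta_1$ given $|\zeta|$. The probability of a jump is at most $\mathbb E[2\eta/w]=\eta\sqrt{2/\pi}/\varsigma\le2\eta$. ∎

Define the *ideal process* by running the general protocol with the matrices (6), and obtaining the real and imaginary parts of each $Y_j(t)$ by applying fresh quantizers with parameter $\varsigma_j$ to those of $S_j(t)$. The protocol, the vectors $g_k,h_k$ and the quantizers use independent parts of the seed. By (5) and Lemmas 4 and 7, the outputs of this process have the correct distribution. It suffices to compute it exactly.

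*Proof of Theorem 1.* Suppose that the nodes know their received symbols exactly up to the previous slot. They then know their current symbols $X_i(t)$.

An *attempt at precision $p$* runs the $p$-sweep. Node $j$ *objects* if its own symbols or the Gaussian vectors violate $p$-tameness, or if one of its two quantizers has a jump within $2^{-p}$ of the corresponding part of $\hat S_j$. One bit per edge, sent up and down the tree, tells everyone whether anyone has objected. If nobody has, then by Lemma 6, quantizing $\hat S_j$ gives exactly $Y_j(t)$. Otherwise, the nodes double $p$, rerun the sweeps for the earlier slots of the block at the new precision, and attempt again.

Every slot starts at precision $p_0=\lceil C_3\Lambda\rceil$. The first attempt has $\mathcal O(\Lambda)$ steps, with $\mathcal O(\Lambda^6(T+\kappa R))$ bits per edge and $\mathcal O(\Lambda)$ slots per bit. It therefore takes $\mathcal O((T+\kappa R)\Lambda^8)$ slots.

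An attempt at precision $p$ can fail only if one of the following events occurs in the ideal process. We bound their probabilities, summed over all $\tau$ slots.

- A symbol sent so far in the block exceeds $2^p$ in modulus. By Markov's inequality and the energy constraint, the sum is at most $nT\tau4^{-p}$.
- A Gaussian coordinate is too large. There are $\mathcal O(nLT^2)$ coordinates for each $\nu$, so the sum is at most $CnLT^2\tau\sum_\nu\exp(-4^p(1+|\nu|)^2)$.
- A quantizer has a jump within $2^{1-p}$ of its true argument. By Lemma 7, the sum is at most $8n\tau2^{-p}$.

The expected number of failures at precision $p$ is thus at most $2^{C\Lambda}\tau2^{-p}$. The attempt that follows a failure takes at most $2^{C\Lambda}p^6$ slots, including the reruns. Here $C$ does not depend on $C_3$. For large $C_3$, all repeated attempts together have expected duration at most

$$\tau\sum_{p\in\{p_0,2p_0,4p_0,\dots\}}2^{2C\Lambda}p^62^{-p}\le\tau . \tag{8}$$

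In particular, the simulation ends almost surely, and it has the claimed expected duration. ∎

*Proof of Theorem 2.* Since $m\le N$, it suffices to simulate $m$ executions together. We route their first attempts over the mesh, using different hosts for different executions.

For $\ell\le\ell_0$, a level-$\ell$ cell covers an $m_\ell\times m_\ell$ block of the mesh, where $m_\ell=2^{\ell_0-\ell}$ and $s_\ell=m_\ell s_*$. Let $\ell_1$ be the largest $\ell\le\ell_0$ with $m_\ell\ge\sqrt T$, or zero if there is none. In either case, $m_{\ell_1}\le2\sqrt T$. In execution $k$, each cell of level $\ell\le\ell_1$ is hosted at position $(k\bmod m_\ell,\ k\bmod m_\ell)$ of its block. Messages travel along a row and then along a column.

In every simulated slot, each node first sends its rounded symbol to the hosts of the at most nine level-$\ell_1$ cells that touch its own. A horizontal edge carries $\mathcal O(m_{\ell_1}\log n)$ symbols for each of the $m$ executions. A vertical edge carries $\mathcal O(m_{\ell_1}^2\log n)$ symbols for each of $m/m_{\ell_1}$ executions. The load on any edge is therefore $\mathcal O(m\sqrt T\Lambda^2)$ bits.

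Partners at levels $\ell>\ell_1$ lie in touching level-$\ell_1$ cells. By property 2 of Lemma 6, each level-$\ell_1$ host can thus perform the steps of all cells inside it without further communication. At the end, it returns the values $\hat S_j$ along the reversed routes.

Consider next a step at a level $1\le\ell\le\ell_1$. The routes of execution $k$ have length $\mathcal O(m_\ell)$ and use only rows and columns congruent to $k$ modulo $m_\ell$. Each mesh edge is used by $m/m_\ell$ executions, and by $\mathcal O(1)$ messages from each. Its load in bits is

$$\mathcal O\Big(\frac m{m_\ell}(T+\kappa m_\ell s_*)\Lambda^6\Big)=\mathcal O\big(m(\sqrt T+\kappa s_*)\Lambda^6\big).$$

Bits moving in one direction along a line of length $m$, with load at most $\chi$, can be delivered in $\chi+m$ rounds. Indeed, color their intervals with $\chi$ colors so that overlapping intervals differ, and let color $k$ cross edge $l$ in round $k+l$. The objections of all executions are combined and announced in $\mathcal O(m)$ further rounds.

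There are $\mathcal O(\Lambda)$ steps, a round takes $\mathcal O(\Lambda^2)$ slots, and $s_*=\mathcal O(R\sqrt{\Lambda/n})$. This gives the claimed bound for the first attempts. Repeated attempts are run for one execution at a time, relaying each message separately over the mesh. Each still takes at most $2^{C\Lambda}p^6$ slots, so (8) applies. ∎

## VI. Latency of Linear Tasks

The simulation reduces information-theoretic converses to counting bits.

**Lemma 8.** *Suppose that a scheduled protocol with random inputs delivers an expected number $\bar B$ of bits from $J$ to $J^c$. Then*

$$I(\text{inputs of }J;\ \text{outputs of }J^c\mid\text{inputs of }J^c)\le2\bar B+1 .$$

*Proof.* The nodes of $J^c$ know the schedule. Their outputs are therefore determined by their inputs, the seed, and the string of bits received from $J$. The seed is independent of the inputs. The string has entropy at most $2\bar B+1$, because there is a prefix code that uses $2k+1$ bits for every string of length $k$. ∎

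If a protocol performs the task $W$ with probability at least $3/4$, then $J^c$ recovers the uniformly distributed vector $W[J^c,J]\mathbf x_J$ with that probability. By Fano's inequality, the mutual information in Lemma 8 is then at least

$$\tfrac34\,b\operatorname{rank}W[J^c,J]-1. \tag{9}$$

For achievability, we use the following result. A *decomposition tree* of a graph is a tree whose leaves are the graph's vertices. Each internal tree vertex is mapped to a graph vertex, and each tree edge $e$ is mapped to a path between the images of its ends. Let $J_e$ be the set of leaves on one side of $e$.

**Theorem 5** (Räcke [22]). *For every connected undirected graph with $n$ vertices and edge capacities, there is a distribution on finitely many decomposition trees with the following property. If each tree edge $e$ loads its path with the capacity of the cut $J_e$, the expected load on every graph edge is $\mathcal O(\log n)$ times its capacity.*

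*Proof of Theorem 3.* Simulate a general protocol by Theorem 1. At most $\mathsf{cap}(J)$ bits leave $J$ per slot. Lemma 8 and (9), applied to a maximizing $J$, give the lower bound.

For the upper bound, apply Theorem 5 to the multigraph that $\mathcal G_{\mathsf{cell}}$ induces on the hosts. On a decomposition tree, orient an edge in either direction, let $J$ be the set of leaves behind it, and send $W[J^c,J]\mathbf x_J$ along it. A leaf can compute this message directly. At an internal vertex, it is the sum of the messages arriving on the other edges, restricted to the rows owned by $J^c$. Each leaf receives the total contribution of all other nodes to its rows, so the task is completed.

For each of the $d$ coordinates, the message lies in a known space of dimension at most $\rho(W)\,\mathsf{cap}(J)$. Divide the coordinates among the trees in proportion to their probabilities. Each edge of $\mathcal G_{\mathsf{cell}}$ then carries $\mathcal O(b\rho(W)\log n)$ bits.

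To pipeline these, form $\lceil\sqrt d\rceil$ batches of coordinates, start one batch per frame, and advance every message by one edge per frame. The longest chain of dependent transmissions does not depend on $d$, so it is negligible for large $d$, as is rounding. Sending one bit on the edges of all levels takes $\mathcal O(\Lambda^2)$ slots, which gives the bound. ∎

For the random geometric graph, we need a rank bound that holds for all nonzero weights. It is proved in Appendix B.

**Lemma 9.** *Let $J$ be the set of nodes below the horizontal diameter. W.h.p., every $W$ as in Theorem 4 satisfies $\operatorname{rank}W[J^c,J]\ge cn^{1-\beta}$.*

*Proof of Theorem 4.* Use Theorem 2 to simulate $N=\lceil\sqrt n\rceil$ executions of a general protocol of duration $\tau$, with independent uniform inputs. Mesh links have length at most $3s_*$, so $\mathcal O(m\log n)=\mathcal O(\sqrt n\Lambda)$ bits leave $J$ per slot. Mutual information adds over independent executions. Lemmas 8 and 9 and (9) therefore give

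$$N\big(\tfrac34\,c\,b\,n^{1-\beta}-1\big)\le CN\tau\sqrt n\Big(\sqrt T+\frac{\kappa R}{\sqrt n}\Big)\Lambda^{11}+1,$$

which proves the lower bound.

For the upper bound, we use the classical row-and-column method for matrix–vector products. Neighbors are at most $h=\lceil Rn^{-\beta}/s_*\rceil=\mathcal O(n^{1/2-\beta})$ rows and columns apart. Each square collects the vectors of its nodes, and all vectors are shifted $h$ steps to the left and to the right along their rows.

Next, for every node $j$, two running sums start $h$ rows above and below its square and move toward it along its column. All sums move in lockstep, and steps outside the mesh are idle. Each square on the way adds $W_{ji}\mathbf x_i$ for the nodes $i$ in its row. It has already received every such vector with $W_{ji}\neq0$. The square of $j$ combines the two sums, adds the terms of its own row, and delivers the result.

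There are $\mathcal O(h)$ steps, each with $\mathcal O(\log n)$ vectors per edge. The total is $\mathcal O(bh\log n)$ mesh rounds, or $\mathcal O(bh\log^3n)$ slots. ∎

## Appendix A: Proof of Lemma 2

We first expand the kernel at unit scale. Let $k\ge0$ be real and let $p\ge2$ be an integer. Convolve the indicator of $[\frac34,\frac{25}4]$ with $2p$ copies of a smooth bump of mass one, rescaled to radius $1/(10p)$. The resulting function $\chi$ equals one on $[1,6]$ and vanishes outside $[\frac12,7]$. Placing each derivative on a different bump gives $|\chi^{(h)}|\le(C_0p)^h$ for $h\le2p$.

Put $\psi(r)=r^{-\alpha/2}\chi(r)$ and $\Phi(z)=e^{\mathrm ik|z|}\psi(|z|)$. Expand $\Phi$ in a Fourier series on $[-8,8]^2$, with frequencies $\xi\in\frac\pi8\mathbb Z^2$ and coefficients $|\hat\Phi(\xi)|\le2^{\alpha/2}$. In polar coordinates,

$$(\nabla^2+k^2)^p\Phi=e^{\mathrm ikr}\mathcal L^p\psi,\qquad \mathcal L=\big(\partial_r+\tfrac1r\big)\partial_r+\mathrm ik\big(2\partial_r+\tfrac1r\big).$$

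The functions $r^{-\alpha/2-l}\chi^{(h)}(r)/(C_0p)^h$ with $l+h\le2p$ are bounded by $2^{\alpha/2+2p}$. Applying $\partial_r$ or $1/r$ to a linear combination of them raises $l+h$ by one, and multiplies the sum of the absolute values of the coefficients by $\mathcal O(p)$. Hence $|\mathcal L^p\psi|\le E^p$ with $E=Cp(p+k)$, and

$$|\hat\Phi(\xi)|\le\Big(\frac{E}{\big||\xi|^2-k^2\big|}\Big)^p .$$

For $u\ge E$, the region $\big||\xi|^2-k^2\big|\le u$ has area $\mathcal O(u)$ and perimeter $\mathcal O(k+\sqrt u)$, so it contains $\mathcal O(u)$ frequencies. Keep the $\mathcal O(E)$ frequencies in the region with $u=2E$. The other coefficients have total modulus at most $\sum_{h\ge1}\mathcal O(2^hE)2^{-hp}=\mathcal O(E2^{-p})$. Every kept frequency satisfies $\big||\xi|-k\big|=\mathcal O(p)$, because $\big||\xi|-k\big|\ge p$ implies $|\xi|+k\ge(p+k)/2$.

Now put the origin at the center of $A$, write $s=s_\ell$, and fix $j\in\mathsf{far}(A)$. By (3), $j$ lies in a partner of a cell of side $s'\ge s$ that contains $A$. With $k=\kappa s'$, we have for all $i\in A$

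$$K_{ji}=\sqrt{\gamma (s')^{-\alpha}}\ \Phi\big((z_i-z_j)/s'\big),\qquad \gamma(s')^{-\alpha}\le6^\alpha G_{\max}.$$

Up to the truncation error, row $j$ is thus a combination of $\mathcal O(E)$ plane waves $e^{\mathrm i\omega\cdot z_i}$ with $\big||\omega|-\kappa\big|=\mathcal O(p/s)$ and coefficients $\mathcal O(\sqrt{G_{\max}})$.

Let $\omega_0$ be the point of $s^{-1}\mathbb Z^2$ nearest to $\omega$. On $A$ we have $|(\omega-\omega_0)\cdot z|\le\frac12$, so $e^{\mathrm i\omega\cdot z}$ is within $2^{-p}$ of $e^{\mathrm i\omega_0\cdot z}$ times a polynomial of degree $p$. Over all rows $j$, there are $\mathcal O(p(p+\kappa s))$ possible points $\omega_0$ and $\mathcal O(p^2)$ monomials. All rows are therefore within

$$\mathcal O\big(\sqrt{G_{\max}}\,E\,2^{-p}\big)\le2^{C\Lambda}p^22^{-p}$$

of one space of dimension $\mathcal O(p^4(1+\kappa s))$. Replacing $p$ by a large constant multiple completes the proof. ∎

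## Appendix B: Proof of Lemma 9

Take $Rn^{-\beta}$ as the unit of length, so that the disc has radius $n^\beta$. Put $h=(n^{1-2\beta}/\pi)^{-2/3}$ and $w=2\sqrt h$. For integers $k,l$ with $|k|w\le n^\beta/2$ and $1\le l\le1/(2h)$, let $U_{kl}$ and $V_{kl}$ be boxes of width $w/4$ and height $h/4$, centered at $(kw,\ lh)$ and $(kw,\ lh-1+h/2)$, respectively. For large $n$, these boxes are disjoint and lie in the disc, with the $U_{kl}$ above the diameter and the $V_{kl}$ below it.

Let $D$ be the distance between a point of $U_{kl}$ and a point of $V_{k'l'}$.

- If $(k,l)=(k',l')$, then $D^2\le(1-h/4)^2+h/4<1$.
- If $l=l'$ and $k\ne k'$, then $D^2\ge(1-3h/4)^2+9h/4>1$.
- If $l>l'$, then $D\ge1+h/4>1$.

Call $(k,l)$ *occupied* if both of its boxes contain a node, and choose one node from each. When the occupied pairs are ordered by $l$, the corresponding submatrix of $W[J^c,J]$ is triangular with nonzero diagonal. The rank is therefore at least the number of occupied pairs.

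There are $n'=\Theta(n^\beta/(wh))=\Theta(n^{1-\beta})$ pairs. A node falls in a given box with probability $1/(8n)$, so each pair is occupied with probability tending to $(1-e^{-1/8})^2$. Resampling one node changes the count by at most one, and does so with probability $\mathcal O(n'/n)$. By the Efron–Stein inequality, the count has variance $\mathcal O(n')$. Chebyshev's inequality completes the proof. ∎

## Appendix C: Proof of Proposition 1

Place $\bar n=n/2$ transmitters and $\bar n$ receivers on opposite sides of a square of side $R$ centered at the origin. Transmitter $i$ is at position $iR/\bar n$ along its side. All gains between the two sides lie in $[2^{-\alpha/2}G,\ G]$, where $G=\gamma R^{-\alpha}\ge2$. By (2), at most $1+2^{\alpha/2}$ links from the first side to the second can be active at once.

The transmitters will hold independent uniform signs, and the receivers will output their received symbols. By Lemma 8, it suffices to show that the mutual information between these is $\Omega(n\tau)$.

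For each sign $X$, we give a statistic $\Sigma$ with

$$\mathbb E[X\Sigma]\ge c\bar nG,\qquad \mathbb E|\Sigma|^2\le C\bar n^2G^2. \tag{10}$$

The Cauchy–Schwarz inequality then gives $\mathbb E\big[\mathbb E[X\mid\Sigma]^2\big]=\Omega(1)$, and Pinsker's inequality gives $I(X;\Sigma)=\Omega(1)$. Since the signs are independent, the total information is at least the sum of these terms.

*Case $a_0=0$, $T\ge n$.* Space the receivers equally and take $\tau=n$. In slot $i\le\bar n$, transmitter $i$ alone sends $1$. In each later slot $t$, all transmitters send fresh signs. For $X_i(t)$, use $\Sigma=\sum_j\overline{Y_j(i)}\,Y_j(t)$. Given the signs, the terms are independent and have means $G_{ij}X_i(t)$. By the Gaussian fourth moment, their second moments are at most $2(G+1)(\bar nG+1)$. This proves (10) for all $\bar n^2$ signs.

*Case $a_0=1$, $\kappa R\ge n$.* Take $\tau=1$, and let each transmitter send one sign. Place the receivers at independent uniform positions $\zeta_jR$ along their side. For $X_i$, use $\Sigma=\sum_j\overline{H_{ji}}\,Y_j$. The first bound in (10) is immediate.

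For $k\ne i$, regard $\overline{H_{ji}}H_{jk}$ as a function of $\zeta_j\in[0,1]$. Its amplitude and the derivative of its amplitude are $\mathcal O(G)$. Its phase is

$$\kappa R\Big(\sqrt{1+(\zeta_j-k/\bar n)^2}-\sqrt{1+(\zeta_j-i/\bar n)^2}\Big).$$

With $\theta=\kappa R|i-k|/\bar n\ge|i-k|$, the first derivative of the phase is at least $c\theta$ in modulus, and the second is at most $C\theta$. Integration by parts gives $|\mathbb E[\overline{H_{ji}}H_{jk}]|\le CG/|i-k|$. Therefore

$$\mathbb E|\Sigma|^2\le\bar nG+\sum_k\Big(\bar nG^2+\bar n^2\big|\mathbb E[\overline{H_{ji}}H_{jk}]\big|^2\Big)=\mathcal O(\bar n^2G^2).$$

The information, averaged over placements, is thus at least $c\bar n$. It never exceeds $\bar n$ bits, so it is at least $c\bar n/2$ with probability at least $c/2$. Two receivers are within $cR/(4\bar n^2)$ of each other with probability at most $c/4$. Some placement therefore has both required properties. ∎
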